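\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\cF{\mathcal{F}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cP{\mathcal{P}}
\def\cZ{\mathcal{Z}}
\def\sK{\mathsf{K}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title[The price of latent dependence]{Minimax density estimation for mixtures of product densities: the price of latent dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study densities on a product space whose blocks are independent given an arbitrary latent variable, with conditional densities in given convex classes. Suppose that each class can be estimated with $L^1$-error $\eps$ from $\eps^{-\kappa-o(1)}$ observations, where $\kappa\ge2$. We prove that, for any fixed number of blocks, the corresponding exponent of the joint density is at most $\min\{\kappa+1,\,2+24(\kappa-2)\}$. No smoothness or boundedness is assumed. A loss can really occur: for every $\kappa>2$ there are two such classes whose joint exponent exceeds $\kappa$. The additive constant $1$ is the best possible, and is approached when both $\kappa$ and the number of blocks are large.
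\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
Consider an iid sample from a density on a product of $\nu$ spaces, for instance $\R^{d_1}\times\cdots\times\R^{d_\nu}$, of the form
\begin{equation}\label{model}
F(x_1,\dots,x_\nu)=\int f_{1,\theta}(x_1)\cdots f_{\nu,\theta}(x_\nu)\,d\pi(\theta),\qquad f_{j,\theta}\in\cF_j .
\end{equation}
The classes $\cF_j$ are known. The components and the mixing law $\pi$ are unknown, and $\pi$ need not be discrete. Replacing $\cF_j$ by its convex hull does not change the model, so we take $\cF_j$ convex. Up to closure, it is then exactly the class of possible $j$-th marginals.

We measure the error in $L^1$ and say that a class has exponent $\kappa$ if its minimax risk decays like $n^{-1/\kappa}$. For compactly supported densities with $s$ derivatives on $\R^d$ the exponent is $2+d/s$. Its growth with $d$ is the curse of dimensionality. Our question is how large the exponent of the joint model \eqref{model} can be when only the exponents of the marginal models are known.

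\subsection{Literature Review}
Cleanthous, Georgiadis and Porcu \cite{CGP} asked how the regularities of the separate blocks combine into a minimax rate on the product. They worked with Sobolev spaces of dominating mixed smoothness, which contain the mixtures \eqref{model} with components in Sobolev balls. Their paper is our starting point, although its rate needs a correction (Section \ref{motivation}).

In familiar models, passing to the product costs only logarithms. For smooth components this comes from Smolyak's construction \cite{Sm,DTU}. Results in the same spirit hold for distribution functions \cite{BGL} and, under a lower bound on the density, for scale mixtures of uniform densities \cite{KKG}. For finite mixtures of smooth products, one-dimensional $L^1$ rates were obtained by Vandermeulen and Ledent \cite{VL} and, with the sharp dependence on the number of components in dimension two, by Chhor, Klopp and Tsybakov \cite{CKT}. All these results use the particular form of the components. Entropy numbers of abstract tensor products were studied by Edmunds and Tylli \cite{ET}.

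Metric entropy determines the minimax rate when the loss is comparable to the Hellinger distance; see \cite{YB,SN}. For the $L^1$ loss it gives the upper bound of Yatracos \cite{Ya}, which need not be sharp. Thus entropy estimates alone cannot settle our question.

\subsection{Our Contribution}
Let the classes be convex with exponents at most $\kappa$. The contributions are the following.

$(\alpha)$ The joint exponent is at most $\kappa+1$, for every fixed $\nu$ (Theorem \ref{T1}).

$(\beta)$ It is also at most $2+24(\kappa-2)$ (Theorem \ref{T2}). So the quantity that plays the role of $d/s$ is multiplied by at most an absolute constant, and the parametric exponent $2$ is preserved. The proof converts arbitrary estimators into kernel estimators.

$(\gamma)$ No exponent $\kappa>2$ is preserved in general, even for two blocks (Theorem \ref{T3}). The joint density can be polynomially harder to estimate than both marginals.

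$(\delta)$ The constant $1$ in $(\alpha)$ cannot be lowered uniformly in $\nu$ and $\kappa$ (Theorem \ref{T4}).

Section \ref{Sec2} collects the tools and Section \ref{Sec3} states the results. The upper bounds are proved in Section \ref{Sec4} and the lower bounds in Section \ref{Sec5}.

\section{Background}\label{Sec2}
All densities are taken with respect to $\sigma$-finite measures. The constants $c,C>0$ may change from line to line. They may depend on $\nu$, on the exponents and on the constants in the hypotheses. They never depend on $n$, on $\eps$, or on the cardinality of an auxiliary finite set. We write $[N]=\{1,\dots,N\}$.

\subsection{Analysis background}
For sets of functions $K_1,\dots,K_\nu$, let
$$\boxtimes_jK_j=K_1\boxtimes\cdots\boxtimes K_\nu:=\overline{\operatorname{conv}}\{f_1\otimes\cdots\otimes f_\nu:\ f_j\in K_j\}.$$
Let $H(K,\eps)$ be the logarithm of the least number of $L^1$ balls of radius $\eps$ that cover $K$, and let $H_q(K,\eps)$ be the same quantity in $L^q$. Put
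$$\beta(K):=\inf\{\beta>0:\ H(K,\eps)=O(\eps^{-\beta})\text{ as }\eps\to0\}.$$
If $K_0$ is convex and $\beta(K_0)<\beta$, then its absolutely convex hull $K=\{tf-(1-t)g:f,g\in K_0,\ 0\le t\le1\}$ satisfies, for some $A$,
\begin{equation}\label{ent}
H(K,\eps)\le A\eps^{-\beta}\qquad\text{for all }\eps>0 .
\end{equation}

\noindent{\em The Carl--Triebel inequality} \cite{CT}. If a matrix maps the unit ball of $\ell_1^N$ onto a subset of $\ell_1^N$ satisfying \eqref{ent}, then its eigenvalues, ordered by decreasing modulus, satisfy $|\lambda_i|\le C(A,\beta)\,i^{-1/\beta}$.

\smallskip\noindent{\em Maurey's lemma} (see \cite{CKP}). Let $1<q\le2$ and $1/q+1/q'=1$. If $D$ is a finite subset of the ball of radius $r$ in $L^q$, then
\begin{equation}\label{maurey}
H_q(\operatorname{conv}D,t)\le C(r/t)^{q'}\log|D|,\qquad 0<t\le r .
\end{equation}

\noindent{\em Gaussian widths} \cite{LT,Pi}. For a bounded symmetric subset $V$ of a Euclidean space, let $w(V)=\E\sup_{x\in V}\langle x,g\rangle$, where $g$ is standard Gaussian. Linear contractions do not increase $w$. The inequalities of Sudakov and Chevet give
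\begin{equation}\label{gauss}
H_2(V,t)\le Cw(V)^2/t^2,\qquad w(V_1\boxtimes V_2)\le Cw(V_1)w(V_2).
\end{equation}
By the theorem of Figiel, Tomczak-Jaegermann and Pisier, for every symmetric convex body $W\subset\R^{2m}$ there is a positive definite $T$ with
\begin{equation}\label{MM}
\E\|Tg\|_W\le\tfrac12,\qquad w(T^{-1}W)\le Cm\log(2m).
\end{equation}

\noindent{\em Bonami's inequality} \cite{OD}. A polynomial $y$ of degree at most $\nu$ in independent uniform signs satisfies $\E y^4\le9^\nu(\E y^2)^2$. Since only moments of order at most $4\nu$ occur, $4\nu$-wise independence is enough.

\subsection{Statistics background}
\begin{definition}
The minimax risk and the exponent of a class $\cF$ of densities are
$$R_n(\cF):=\inf_{\hat f}\sup_{f\in\cF}\E_f\|\hat f-f\|_1,\qquad \kappa(\cF):=\inf\{\kappa\ge2:\ R_n(\cF)=O(n^{-1/\kappa})\}.$$
Here $\hat f$ runs over density-valued estimators based on $n$ observations.
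\end{definition}
The restriction $\kappa\ge2$ is harmless, because $R_n\ge cn^{-1/2}$ for every convex class with two elements. Normalizing the positive part of an arbitrary estimator makes it a density and at most doubles its error. Randomized estimators are no better, by Jensen's inequality.

The estimator of Yatracos \cite{Ya} gives $R_n(\cF)\le C\eps+C\sqrt{(1+H(\cF,\eps))/n}$ for every $\eps>0$. Hence
\begin{equation}\label{yat}
\kappa(\cF)\le\beta(\cF)+2 .
\end{equation}
If $Z$ is a function of independent variables $Y_1,\dots,Y_N$, then, for discrete $Z$ and square integrable $Z$ respectively,
\begin{equation}\label{indep}
\sum_iI(Y_i;Z)\le\mathsf H(Z),\qquad \sum_i\operatorname{Var}\E[Z|Y_i]\le\operatorname{Var}Z .
\end{equation}
Here $\mathsf H$ is Shannon entropy and $I$ is mutual information. We also use the inequalities of Hoeffding and Fano, and the matrix Bernstein inequality \cite{Tr}: the mean $\bar Y$ of $n$ independent copies of a symmetric $D\times D$ matrix $Y$ with $\|Y\|\le B$ satisfies
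\begin{equation}\label{bern}
\E\|\bar Y-\E Y\|\le C\sqrt{\|\E Y^2\|\log(2D)/n}+CB\log(2D)/n .
\end{equation}

\section{Results}\label{Sec3}

\subsection{Motivation}\label{motivation}
Fix one density in every class except the $j$-th. A sample from $f\in\cF_j$ can be completed to a sample from the product, and taking marginals contracts $L^1$. Therefore
\begin{equation}\label{marg}
R_n(\cF_1\boxtimes\cdots\boxtimes\cF_\nu)\ge\max_jR_n(\cF_j).
\end{equation}
So an easy block never compensates for a hard one. The same argument applies to the balls of dominating mixed smoothness in \cite{CGP}, which contain tensor products. For large enough radii their $L^1$ exponent is at least $2+\max_jd_j/s_j$. The value $2+(d_1+d_2)/(s_1+s_2)$ stated in \cite[Theorem 3.4]{CGP} is thus impossible unless $d_1/s_1=d_2/s_2$. (The two middle sums of the Taylor formula used there are not removed by the moment conditions.) What remains to be understood is whether the blocks can make each other harder.

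\subsection{Upper bounds}
\begin{theorem}\label{T1}
Let $\cF_1,\dots,\cF_\nu$ be nonempty convex classes of densities with $\kappa_*:=\max_j\kappa(\cF_j)<\infty$. Then
$$\kappa_*\le\kappa(\cF_1\boxtimes\cdots\boxtimes\cF_\nu)\le\kappa_*+1 .$$
\end{theorem}

\begin{theorem}\label{T2}
Under the same assumptions,
$$\kappa(\cF_1\boxtimes\cdots\boxtimes\cF_\nu)-2\le24(\kappa_*-2).$$
\end{theorem}

\subsection{Lower bounds}
The classes below live on countable sets. They can therefore be realized as classes of step densities on $\R$.

\begin{theorem}\label{T3}
For every $\kappa>2$ there are convex classes $\cF_1,\cF_2$ with $\kappa(\cF_1),\kappa(\cF_2)\le\kappa$ and $\kappa(\cF_1\boxtimes\cF_2)>\kappa$.
\end{theorem}

\begin{theorem}\label{T4}
Let $\nu\ge3$ and $\eta>0$. For every sufficiently large $\kappa$ there are convex classes $\cF_1,\dots,\cF_\nu$ with $\kappa(\cF_j)\le\kappa$ for all $j$ and
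$$\kappa(\cF_1\boxtimes\cdots\boxtimes\cF_\nu)\ge\kappa+1-\frac2\nu-\eta .$$
\end{theorem}

The four theorems combine as follows.

\begin{corollary}
Let $\Psi(\kappa)$ be the supremum of $\kappa(\boxtimes_j\cF_j)$ over all finite families of convex classes with exponents at most $\kappa$. Then
$$\Psi(2)=2,\qquad \kappa<\Psi(\kappa)\le\kappa+1\ \text{ for }\kappa>2,\qquad \lim_{\kappa\to\infty}\big(\Psi(\kappa)-\kappa\big)=1 .$$
\end{corollary}

\subsection{Comparison with smoothness classes}
If $\beta(\cF_j)\le\kappa_*-2$ for all $j$, then Lemma \ref{Lprod} and \eqref{yat} show that the joint exponent equals $\kappa_*$. This covers the usual Sobolev classes with fixed compact support. Entropy does not explain Theorem \ref{T2}, however. The densities on the positive integers with $f(i)\le i^{-2}$ have $\kappa=2$, while $\beta=1$ and \eqref{yat} gives only $3$.

The loss in Theorems \ref{T3} and \ref{T4} has the following source. A region of small probability contributes little to the $L^1$ error, but observations from it can be very informative about the rest of the density. A marginal model may be easy only thanks to such a region. In a mixture of products, the latent variable can make this information cancel.

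\section{Proofs of the upper bounds}\label{Sec4}

\subsection{Envelopes and entropy}
For a subset $K$ of the unit ball of $L^1$ put
$$\rho_N(K):=\frac1N\sup_{f_1,\dots,f_N\in K}\Big\|\max_i|f_i|\Big\|_1 .$$

\begin{lemma}\label{Lenv}
(i) There are $f_1,\dots,f_N\in K$ such that $\omega=\max_i|f_i|$ satisfies $\|(|f|-\omega)_+\|_1\le\rho_N(K)$ for all $f\in K$. We call $\omega$ an $N$-envelope.

(ii) If $K$ is absolutely convex and satisfies \eqref{ent} with $\beta>1$, then $\rho_N(K)\le CN^{-1/\beta}$.

(iii) If $\cF$ is a convex class of densities, then $\rho_{n^2}(\cF)\le2R_n(\cF)+4/n$.
\end{lemma}

\begin{proof}
(i) Otherwise we could choose $N$ functions successively, each raising the norm of the maximum by more than $\rho_N(K)$.

For (ii) and (iii), fix $f_1,\dots,f_N$ and a partition $(E_i)$ such that $|f_i|$ is maximal on $E_i$. Let $\rho=N^{-1}\sum_i\int_{E_i}|f_i|$.

(ii) The matrix with entries $\int_{E_i}\operatorname{sgn}(f_i)f_l$ has trace $N\rho$. It maps the unit ball of $\ell_1^N$ into a contractive image of $K$. By the Carl--Triebel inequality, $N\rho\le C\sum_{i\le N}i^{-1/\beta}\le CN^{1-1/\beta}$.

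(iii) Let $N=n^2$, draw $I_1,\dots,I_{2n}$ independently and uniformly from $[N]$, and put $f=(2n)^{-1}\sum_lf_{I_l}\in\cF$. Generate each observation by first choosing a position $l$. At least $n$ positions are unused, and given the chosen positions their indices $I_l$ are independent of the data. Let $E$ be the union of $E_{I_l}$ over the unused positions. Then $\E\int_Ef\ge\rho/2$, whereas $\E\int_E\hat f\le2n/N$ for any estimator.
\end{proof}

\begin{lemma}\label{Lrisk}
Every convex class of densities satisfies $\beta(\cF)\le\kappa(\cF)-1$.
\end{lemma}

\begin{proof}
Suppose $R_n(\cF)\le Cn^{-1/\kappa}$ and let $0<\eps\le1$. Take $n\le C\eps^{-\kappa}$ and an estimator with risk at most $\eps/8$. By Lemma \ref{Lenv} there is an $N$-envelope $\omega$ with $N\le(2n)^C$ and $\|(f-\omega)_+\|_1\le1/(8n)$ on $\cF$. In particular $\int_{f>2\omega}f\le1/(4n)$.

Let $f_0\in\cF$, and let $\cP\subset\cF$ be a finite set within distance $2\eps$ of $f_0$ whose mutual distances exceed $\eps$. Put $Q=f_0+\eps\omega/N$. Since $x\log x\le(x-1)(1+\log x)$ for $x\ge1$, every $f\in\cP$ satisfies
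$$\int_{f\le2\omega}f\log_+\frac fQ\le\Big(1+\log\frac{2N}\eps\Big)\int(f-Q)_+\le B:=2\eps\Big(1+\log\frac{2N}\eps\Big).$$
By Markov's inequality, $\prod_if(X_i)\le e^{4nB}\prod_iQ(X_i)$ with $\mathbb P_f$-probability at least $1/2$. The events $\{\|\hat f-f\|_1\le\eps/2\}$, $f\in\cP$, are disjoint and have $\mathbb P_f$-probability at least $3/4$. So each has $Q^{\otimes n}$-measure at least $e^{-4nB}/4$, and $|\cP|\le4e^{4nB}(1+\eps)^n$.

Thus each ball of radius $2\eps$ in $\cF$ is covered by $\exp(C\eps^{1-\kappa}\log(2/\eps))$ balls of radius $\eps$ with centres in $\cF$. Iterating from radius $2$ gives the claim.
\end{proof}

\subsection{A change of density}
Maurey's lemma is not available in $L^1$. We therefore pass to $L^q$ after a change of density, in the spirit of Rosenthal's theorem \cite{Ro}. The main step bounds the information in one random element by superposing many independent copies of it. A similar idea, for unions of sets, underlies the use of Gilmer's method \cite{Gi} by Brakensiek and Guruswami \cite{BG}.

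In the next two lemmas, $\mu$ is a measure with positive atoms on a finite set $\Omega$, and $\mu(\Omega)\le1$. The set $K\subset L^1(\mu)$ is absolutely convex and satisfies \eqref{ent}, and $1<q\le2$ is such that $q'>\beta$.

\begin{lemma}\label{Llocal}
Let $r>0$ and $0<\delta\le1$. There is $S\subset\Omega$ with $\mu(S)\le\delta$ and the following property. If $\cP\subset\{f\in K:\|f\|_q\le r\}$ has mutual distances greater than $r/4$ in $L^q(\Omega\setminus S)$, then
$$\log|\cP|\le C(\beta,q)\,Ar^{-\beta}/\delta .$$
\end{lemma}

\begin{proof}
By scaling, let $r=1$. Suppose that for every $S$ with $\mu(S)\le\delta$ there is such a set $\cP$ with exactly $m\ge2$ elements. It suffices to prove $\log m\le CA/\delta$. Put $\vt=1/16000$.

\smallskip\textit{Step 1. A prior.} Take an integer $T\ge\max_x1/\mu(\{x\})$. For $t=1,\dots,T$ define successively
$$S_t=\Big\{\sum_{i<t}v_i>T/\delta\Big\},\qquad v_t=\frac1m\sum_{f\in\cP_t}|f|^q,$$
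where $\cP_t$ is a separated set corresponding to $S_t$. This is legitimate because $\int v_i\,d\mu\le1$ gives $\mu(S_t)\le\delta$. Since $v_t\le T$, we have $\sum_tv_t\mathbf 1_{S_t^c}\le2T/\delta$ everywhere.

Let $\tau$ be uniform on $[T]$, let $\sigma$ be a uniform sign, and let $f$ be $\sigma$ times a uniform element of $\cP_\tau$. Put $G=\{x:\E|f(x)|^q\le1/(\vt\delta)\}$. Then $\mu(G^c)\le\vt\delta$, and hence
\begin{equation}\label{offG}
\E\int_{G^c\setminus S_\tau}|f|^q\,d\mu\le2\vt .
\end{equation}

\textit{Step 2. A short description of $f$.} Fix $j\ge0$ and set
$$u=2^j,\quad w_j=\vt u^{-q}(j+1)^{-2},\quad\eta=\vt^2uw_j,\quad N=1+\lfloor\vt^3\delta u^q\rfloor .$$
Let $\phi$ be truncation to $[-u,u]$. Let $\Sigma=f+f_2+\cdots+f_N$, where the $f_i$ are independent copies of $f$. As $\Sigma/N\in K$, there is a function $Z$ of $\Sigma$, taking at most $\exp(A\eta^{-\beta})$ values, with $\|Z-\Sigma\|_1\le N\eta$. The function $e=\phi(Z)-\phi(\Sigma)$ satisfies $\|e\|_2^2\le2uN\eta$. By \eqref{indep} and exchangeability,
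\begin{equation}\label{share}
I(f;Z)\le A\eta^{-\beta}/N,\qquad\E\big\|\E[e|f]-\E e\big\|_2^2\le2u\eta .
\end{equation}
The $f_i$ are symmetric and $q\le2$. So for $x\in G$,
\begin{equation}\label{noise}
\big|\E[\phi(\Sigma(x))|f]-\phi(f(x))\big|\le\E\Big|\sum_{i\ge2}f_i(x)\Big|\le\Big(\frac{N-1}{\vt\delta}\Big)^{1/q}\le\vt u .
\end{equation}

Let $Y_j$ consist of $k_j=\lceil2\vt^{-2}\log(1/w_j)\rceil\le C(j+1)$ copies of $Z$ that are conditionally independent given $f$. Let $g_j$ be the average of $\phi$ over these copies, minus $\E e$. Say that $f$ \emph{fails} at $(j,x)$ if $|g_j(x)-\phi(f(x))|>3\vt u$. For $x\in G$, by \eqref{noise}, a failure forces one of two events: the average is more than $\vt u$ from its conditional mean, or $|\E[e(x)|f]-\E e(x)|>\vt u$. Hoeffding's inequality and \eqref{share} give
\begin{equation}\label{fail}
\int_G\mathbb P\big(f\text{ fails at }(j,x)\big)\,d\mu(x)\le2w_j+2w_j=4w_j .
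\end{equation}
Let $Y$ collect the $Y_j$ with $2^j\le2T$, generated from $f$ with independent auxiliary randomness. Since $(q-1)\beta<q$,
\begin{equation}\label{info}
I(f;Y)\le\frac{CA}\delta\sum_{j\ge0}(j+1)^{1+2\beta}2^{j((q-1)\beta-q)}\le\frac{CA}\delta .
\end{equation}

\textit{Step 3. The description identifies $f$.} Let $f'$ be a conditionally independent copy of $f$ given $(\tau,\sigma,Y)$. For $x\in G$ take the least $j\ge0$ with $2^j\ge\max(|f(x)|,|f'(x)|)$. If neither function fails at $(j,x)$, then $|f(x)-f'(x)|\le12\vt\max(1,|f(x)|,|f'(x)|)$. In any case the difference is at most $2^{j+1}$. By \eqref{fail} and \eqref{offG},
$$\E\int_{\Omega\setminus S_\tau}|f-f'|^q\,d\mu\le36\vt+\sum_j2^{(j+1)q}\,8w_j+8\vt\le100\vt .$$
The integral exceeds $1/16$ whenever $f\ne f'$, so $\mathbb P(f\ne f')\le1/10$. Fano's inequality gives $\mathsf H(f|\tau,\sigma,Y)\le\frac12\log2+\frac1{10}\log m\le\frac35\log m$. Therefore $\frac25\log m\le I(f;Y|\tau,\sigma)\le I(f;Y)$, and \eqref{info} finishes the proof.
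\end{proof}

\begin{lemma}\label{Lhalf}
Let $\gamma>\beta$. There is $\Omega'\subset\Omega$ with $\mu(\Omega\setminus\Omega')\le1/2$ such that $V=K|_{\Omega'}$ satisfies
\begin{equation}\label{Lq}
\sup_{f\in V}\|f\|_q\le C,\qquad H_q(V,\eps)\le C\eps^{-\gamma}\quad(\eps>0),
\end{equation}
where $C$ depends only on $A,\beta,\gamma,q$.
\end{lemma}

\begin{proof}
Start from an integer $i_0$ so negative that $K$ has $L^q$-diameter at most $2^{-i_0}$, and put $\Omega_{i_0}=\Omega$. Given $\Omega_i$, apply Lemma \ref{Llocal} to $2K|_{\Omega_i}$ with $r=2^{-i}$ and $\delta=\frac18(1+|i|)^{-2}$. Remove the resulting set to get $\Omega_{i+1}$. The total measure removed is less than $1/2$. Let $\Omega'=\bigcap_i\Omega_i$.

Suppose a piece of $K$ has diameter at most $2^{-i}$ in $L^q(\Omega_i)$. Subtract one of its elements and take a maximal separated subset. This splits the piece into at most $\exp(C(1+|i|)^22^{i\beta})$ pieces of diameter at most $2^{-i-1}$ in $L^q(\Omega_{i+1})$. Multiplying these bounds, we see that for every integer $i$ the set $V$ is a union of at most $\exp(C(1+|i|)^22^{i\beta})$ pieces of diameter at most $2^{-i}$. This number is less than $2$ for $i\le-C$, and $0\in V$. Both claims follow.
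\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Write $L=\log(2/\eps)$ for $0<\eps<1$. The next lemma combines standard tools. Its first case follows \cite{CKP}, and the decomposition in the second case is that of \cite[Chapter 9]{Pi}.

\begin{lemma}\label{Ltensor}
Let $\gamma>0$ and $q'=\max(2,\gamma)$. If the absolutely convex sets $V_j\subset L^q(\mu_j)$, defined on finite spaces, satisfy \eqref{Lq}, then $H_q(\boxtimes_jV_j,\eps)\le C\eps^{-\gamma}L^C$.
\end{lemma}

\begin{proof}
\textit{The case $\gamma\ge2$.} The set of products $f_1\otimes\cdots\otimes f_\nu$ also satisfies \eqref{Lq}. Chaining along dyadic nets places it within $\eps/2$ of a sum $D_0+\cdots+D_J$. Here $\eps/4\le2^{-J}\le\eps/2$, the set $D_i$ lies in the ball of radius $C2^{-i}$, and $\log|D_i|\le C2^{i\gamma}$. Apply \eqref{maurey} to each $D_i$ with $t=\eps/(4J+4)$ and add the bounds.

\textit{The case $\gamma<2$.} Now $q=2$. Put $a=1/\gamma-1/2>0$. We claim that for each $V=V_j$ the identity is a sum of mutually orthogonal projections $Q_l$, $l\ge0$, with
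\begin{equation}\label{decomp}
\operatorname{rank}Q_l\le2^{l+1},\qquad w(Q_lV)\le C(l+1)2^{-al}.
\end{equation}
Enlarge the space so that its dimension is a power of $2$. Let $V'$ be the projection of $V$ onto a subspace of dimension $2m$, where $m=2^l$. It is covered by $2^m$ balls of radius $t=Cm^{-1/\gamma}$. Let $W$ be its closed $t$-neighbourhood in that subspace, and take $T$ from \eqref{MM}.

Let $E$ be spanned by eigenvectors for the $m$ largest eigenvalues of $T$, and let $\lambda$ be the smallest of these. The projection of $Tg$ onto $E$ has density at most $(2\pi\lambda^2)^{-m/2}$. With probability at least $1/2$ it lies in the projection of $W$, whose volume is at most $(Ct/\sqrt m)^m$. Hence $\lambda\le Ct/\sqrt m$. Let $Q_l$ project onto the orthogonal complement of $E$ in the subspace. Since $\|Q_lT\|\le\lambda$,
$$w(Q_lV)\le\lambda\,w(T^{-1}W)\le Ct\sqrt m\log(2m).$$
Continue inside $E$, and add the last one-dimensional space to $Q_0$. This proves \eqref{decomp}.

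Let $P$ be the sum of the tensor products of these projections over $l_1+\cdots+l_\nu\le J$. Its rank is at most $CJ^\nu2^J$, and \eqref{gauss} gives $w((I-P)\boxtimes_jV_j)\le CJ^C2^{-aJ}$. The volumetric bound and \eqref{gauss} yield
$$H_2(\boxtimes_jV_j,\eps)\le CJ^\nu2^JL+CJ^C2^{-2aJ}\eps^{-2}.$$
Choose $J\ge1$ with $2^J\asymp\eps^{-\gamma}$.
\end{proof}

\begin{lemma}\label{Lprod}
Convex classes of densities satisfy $\beta(\boxtimes_j\cF_j)\le\max_j\beta(\cF_j)$.
\end{lemma}

\begin{proof}
Let $\max_j\beta(\cF_j)<\beta<\gamma$ and $q'=\max(2,\gamma)$. Fix $\eps$, and let $K$ be the absolutely convex hull of one of the classes. It is totally bounded. So there are finitely many disjoint sets such that averaging over them, and setting the function to zero elsewhere, moves every element by at most $\eps$. This operation preserves \eqref{ent}. We may thus assume that $K$ lies in the unit ball of $\ell_1(\Omega)$ with $\Omega$ finite.

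By Lemma \ref{Lenv}, used with the exponent $\max(2,\beta)$, there is an $N$-envelope $\omega$ with $N\le(2/\eps)^C$ and $\rho_N(K)\le\eps$. Choose a strictly positive probability vector $\mu$ with $\omega\le(N+1)\mu$. Apply Lemma \ref{Lhalf} to $\{f/\mu:f\in K\}\subset L^1(\mu)$. Repeat on the complement of $\Omega'$, with $\mu$ replaced by its conditional law. The same bound \eqref{ent} holds in every round. After at most $CL$ rounds the remaining set has original $\mu$-measure at most $\eps/(N+1)$. Every $f\in K$ has norm at most $2\eps$ there, and we discard this set.

Doing this for each $j$ moves every element of $\boxtimes_j\cF_j$ by at most $C\eps$ and leaves at most $(CL)^\nu$ product regions. On each of them apply Lemma \ref{Ltensor} with accuracy $\eps/(CL)^\nu$. The measures have mass at most $1$, so the $L^q$ norm dominates the $L^1$ norm. We obtain $H(\boxtimes_j\cF_j,C\eps)\le C\eps^{-\gamma}L^C$.
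\end{proof}

By \eqref{yat} and Lemmas \ref{Lprod} and \ref{Lrisk},
$$\kappa(\boxtimes_j\cF_j)\le\max_j\beta(\cF_j)+2\le\kappa_*+1 .$$
Together with \eqref{marg}, this proves Theorem \ref{T1}.

\subsection{Kernels from arbitrary estimators}
For a kernel $\sK(x,y)$ write $\sK f(x)=\int\sK(x,y)f(y)\,dy$. For a single linear functional on a convex class, affine estimators are known to be nearly minimax \cite{DL}. Here we need the whole density. We take the H\'ajek projection of a given estimator and average it over a prior, as in the proof of the van Trees inequality.

\begin{lemma}\label{Llin}
Let $\cF$ be convex with $R_n(\cF)\le Cn^{-1/\kappa}$, where $2<\kappa<3$. Put $\zeta=24(1/2-1/\kappa)$. For every integer $M\ge2$ and every finite $\cF^0\subset\cF$ there are a kernel $\sK$ and a positive density $\mu$ such that, for all $f\in\cF^0$,
$$\|\sK f-f\|_1\le CM^{\zeta-1},\qquad\iint\frac{\sK(x,y)^2}{\mu(x)}f(y)\,dx\,dy\le CM^{2\zeta}.$$
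The constant does not depend on $M$ or $\cF^0$.
\end{lemma}

\begin{proof}
Put $V=M^\zeta$. Divide the two left-hand sides by $V/M$ and $V^2$ and add them. For each $f$ this is a nonnegative convex function of $(\sK,\mu)$. By the minimax theorem for finitely many convex functions, it suffices to prove both bounds on average over an arbitrary prior $\pi$ on $\cF^0$. Mixing with the uniform prior, we may assume that $\pi$ has full support. Let $\bar f$ be its mean, and set $N=M^{11}$ and $n=M^{24}$.

\smallskip\textit{Step 1. The estimator.} Lemmas \ref{Lrisk} and \ref{Lenv} give $\rho_m(\cF)\le Cm^{-1/2}$ for all $m$. Take an estimator based on $n$ observations and truncate it at an $n$-envelope $\omega'$. This gives $0\le\hat f\le\omega'$ with risk at most $Cn^{-1/\kappa}=CVM^{-12}$.

Let $\tilde f$ be the pointwise median of five independent copies of $\hat f$. For $g\in\cF$ put $\sigma_g(x)=\E_g|\hat f(x)-g(x)|$. Then $\mathbb P_g(|\tilde f(x)-g(x)|>t)\le10(\sigma_g(x)/t)^3$, so $\E_g|\tilde f(x)-g(x)|^2\le21\sigma_g(x)^2$. Define
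$$\sK_g(x,y)=\sum_{i=1}^{5n}\big(\E_g[\tilde f(x)|X_i=y]-\E_g\tilde f(x)\big),\qquad W_g(x)^2=\int\sK_g(x,y)^2g(y)\,dy .$$
By \eqref{indep}, $W_g\le C\sqrt n\,\sigma_g$. Consequently
\begin{equation}\label{Wg}
\|\E_g\tilde f-g\|_1\le CVM^{-12},\qquad\|W_g\|_1\le CV,\qquad|\sK_g(x,y)|\le5n\,\omega'(x).
\end{equation}

\textit{Step 2. The kernel.} Let $\omega$ be an $M^4$-envelope, and let $f^*$ be the mean of the densities that define it. Then $\omega\le M^4f^*$, and $\|(f-\omega)_+\|_1\le CM^{-2}$ on $\cF$. Put $g_0=(\bar f+f^*)/2$. Draw independently $f_1,\dots,f_N$ from $\pi$ and $t_1,\dots,t_N$ uniformly from $[1/2,1]$. Let
$$g=g_0+\frac1{2N}\sum_it_i(f_i-g_0)\in\cF .$$
Each of $\bar f$, $f^*$, $g_0$ and $N^{-1}\sum_if_i$ is at most $4g$. With $\E$ now denoting expectation over these draws, define
$$\bar\sK=\E\sK_g,\qquad\sK(x,y)=\bar\sK(x,y)-\bar\sK g_0(x)+g_0(x).$$
Minkowski's inequality gives $(\int\sK(x,y)^2\bar f(y)\,dy)^{1/2}\le C\E W_g(x)+g_0(x)$. Take $\mu$ proportional to $\E W_g+g_0+\mu_0$, where $\mu_0$ is any positive density. The averaged second bound follows from \eqref{Wg}.

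\smallskip\textit{Step 3. The bias.} We have $\partial_{t_i}\E_g\tilde f=(2N)^{-1}\sK_g(f_i-g_0)$. Integrating over $t_i\in[1/2,1]$ and using \eqref{Wg} at the two endpoints gives
\begin{equation}\label{deriv}
\big\|\E[\sK_g(f_i-g_0)\,|\,f_i]-(f_i-g_0)\big\|_1\le CNVM^{-12}=CV/M .
\end{equation}
Let $s_f(x)$ be the sign of $\sK f-f=\bar\sK(f-g_0)-(f-g_0)$ at $x$. Pair the function in \eqref{deriv} with $s_{f_i}$ and average over $i$. This gives
$$\E_\pi\|\sK f-f\|_1\le CV/M+\E\iint\sK_g(x,y)\,\Xi(x,y)\,dx\,dy,$$
where
$$\Xi(x,y)=\E_\pi\big[s_f(x)(f-g_0)(y)\big]-\frac1N\sum_is_{f_i}(x)(f_i-g_0)(y).$$
Split $f-g_0=(f\wedge\omega-g_0)+(f-\omega)_+$, and accordingly $\Xi=\Xi_1+\Xi_2$.

We have $|\Xi_2(x,y)|\le h(y)$, where $h=\E_\pi(f-\omega)_++N^{-1}\sum_i(f_i-\omega)_+$. Here $h\le8g$ and $\int h\le CM^{-2}$. By the Cauchy--Schwarz inequality,
$$\iint|\sK_g\Xi_2|\le\|W_g\|_1\Big(\int h^2/g\Big)^{1/2}\le CV/M .$$

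Next, $|\Xi_1(x,y)|\le2(\omega+g_0)(y)$. By Hoeffding's inequality, for each $(x,y)$,
$$|\Xi_1(x,y)|\le M^{-5}(\omega+g_0)(y)\le8g(y)/M$$
except with probability at most $2e^{-M/2}$. Hence \eqref{Wg} and $\|\omega'\|_1\le n$ give
$$\E\iint|\sK_g\Xi_1|\le CV/M+Cn^2M^4e^{-M/2}\le CV/M .$$
This proves the averaged first bound.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
If $\kappa_*\ge25/12$, then $\kappa_*-1\le13(\kappa_*-2)$ and Theorem \ref{T1} suffices. Otherwise let $\kappa_*<\kappa<25/12$, so that $\zeta\le6(\kappa-2)\le1/2$.

Fix $n$ and finite $n^{-2}$-nets $\cF_j^0\subset\cF_j$, which exist by Lemma \ref{Lrisk}. Let $(\sK_{j,l},\mu_{j,l})$ be given by Lemma \ref{Llin} with $M=2^l$, $l\ge1$. Put $\sK_{j,0}=0$, $\mu_{j,0}=\mu_{j,1}$ and $\mathsf D_{j,l}=\sK_{j,l}-\sK_{j,l-1}$. Following Smolyak \cite{Sm}, define
$$\hat F(x)=\frac1n\sum_{i=1}^n\ \sum_{l_1+\cdots+l_\nu\le J}\ \prod_{j=1}^\nu\mathsf D_{j,l_j}(x_j,X_{i,j}).$$
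Suppose first that $F\in\boxtimes_j\cF_j^0$.

\textit{Estimation of the bias.} For $f\in\cF_j^0$ we have $f=\sum_l\mathsf D_{j,l}f$ and $\|\mathsf D_{j,l}f\|_1\le C2^{-(1-\zeta)l}$. Multiplying these series and averaging over the mixture gives $\|\E\hat F-F\|_1\le CJ^\nu2^{-(1-\zeta)J}$.

\textit{Estimation of the stochastic term.} With the weight $(\mu_{j,l}+\mu_{j,l-1})/2$, the kernel $\mathsf D_{j,l}$ satisfies the second bound of Lemma \ref{Llin} for $M=2^l$. That integral is multiplicative on products and linear in the density. By the Cauchy--Schwarz inequality, each multi-index contributes at most $C2^{\zeta J}/\sqrt n$ to $\E\|\hat F-\E\hat F\|_1$.

Choosing $2^J\asymp\sqrt n$, we get risk at most $Cn^{-(1-\zeta)/2}\log^\nu n$. Now normalize $\hat F$, so that its loss is at most $2$. Any $F\in\boxtimes_j\cF_j$ is within $Cn^{-2}$ of $\boxtimes_j\cF_j^0$, and the laws of the two samples differ by at most $C/n$. So the same bound holds on the whole class. Thus
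$$\kappa(\boxtimes_j\cF_j)-2\le\frac{2\zeta}{1-\zeta}\le24(\kappa-2),$$
and it remains to let $\kappa\downarrow\kappa_*$.

\section{Proof of the lower bounds}\label{Sec5}

\subsection{Auxiliary results}
Throughout, $\kappa>2$. We will often use that, for $0<e\le1$,
\begin{equation}\label{corner}
e\le n^{-1/\kappa}\ \text{ if }n\le e^{-\kappa},\qquad\sqrt{e^{2-\kappa}/n}\le n^{-1/\kappa}\ \text{ if }n\ge e^{-\kappa}.
\end{equation}
On a set of $N$ points with total probability $m$, the empirical frequencies have expected $L^1$ error at most $\sqrt{mN/n}$. We write $\varrho$ for the Hamming distance.

\begin{lemma}\label{Lfano}
Let $T$ be large, and let densities $F_\xi\in\cF$ be indexed by at least half of the points of $\{\pm1\}^T$. Suppose that $\|F_\xi-F_{\xi'}\|_1\ge\eps\varrho(\xi,\xi')/T$, and that $\int(F_\xi-F_0)^2/F_0\le\delta$ for some density $F_0$. Then $R_n(\cF)\ge c\eps$ for $n\le cT/\delta$.
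\end{lemma}

\begin{proof}
A Hamming ball of radius $T/4$ has at most $e^{-T/8}2^T$ points. So there are at least $e^{T/8}/2$ indices at mutual distances greater than $T/4$. The Kullback--Leibler divergence of $F_\xi^{\otimes n}$ from $F_0^{\otimes n}$ is at most $n\delta$, and Fano's inequality applies.
\end{proof}

\begin{lemma}\label{Lglue}
For all large integers $r$, let $\cF_1^r,\dots,\cF_\nu^r$ be convex classes on finite sets with $R_n(\cF_j^r)\le Crn^{-1/\kappa}$ for all $n$. Suppose that $R_{n_r}(\boxtimes_j\cF_j^r)\ge cn_r^{-1/\kappa'}$ for some $n_r\ge2^{cr}$, all constants being independent of $r$. Then there are convex classes on countable sets with $\kappa(\cF_j)\le\kappa$ and $\kappa(\boxtimes_j\cF_j)\ge\kappa'$.
\end{lemma}

\begin{proof}
Take probability weights $\lambda_r$ proportional to $r^{-4}$. On the disjoint union of the sample spaces let $\cF_j=\{\sum_r\lambda_rf^r:f^r\in\cF_j^r\}$. The number $N_r$ of observations in part $r$ satisfies $\E(1+N_r)^{-1/\kappa}\le(\lambda_rn)^{-1/\kappa}$. Estimating each part separately gives
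$$R_n(\cF_j)\le C\sum_rr\lambda_r^{1-1/\kappa}n^{-1/\kappa}\le Cn^{-1/\kappa}.$$

Take a sample from $F\in\boxtimes_j\cF_j^r$. Independently replace each coordinate, with probability $1-\lambda_r$, by a draw from a fixed admissible density on the other parts. The new density belongs to $\boxtimes_j\cF_j$ and equals $\lambda_r^\nu F$ on the product of the $r$-th parts. Hence $R_n(\boxtimes_j\cF_j)\ge\frac12\lambda_r^\nu R_n(\boxtimes_j\cF_j^r)$, and $\lambda_r^\nu=n_r^{-o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
\textit{Step 1. The parameters.} Put $p=\kappa-2$, $k=2^r$ and $D=k^t$, where $t$ is an integer. Let
$$e=D^{-1/p},\qquad a=e\sqrt k,\qquad m=D^{-2/(p+1)},\qquad b=\min\{1,k^{1/2-1/p}\}.$$
We have $a^{-p}=Dk^{-p/2}$ and $a^{-\kappa}m/D=D^{2/p-2/(p+1)}k^{-\kappa/2}$. So we can fix $t$ such that, for all large $r$, $a,m\le1/2$ and
\begin{equation}\label{par}
k^2\le a^{-p}\le D,\qquad a^{-\kappa}m\ge Dk^2\log(2D).
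\end{equation}

\textit{Step 2. The first class.} Consider the pairs $(u,S)$, with $u\in\R^D$ and $S$ a symmetric $D\times D$ matrix, whose entries lie in $[-1,1]$ and for which
\begin{equation}\label{psd}
uu^\top\preceq S+(D/k)I .
\end{equation}
They form a convex set. The class $\cF_1^r$ consists of the densities on the disjoint union of $[D]\times\{\pm1\}$ (the main part) and $[D]^2\times\{\pm1\}$ (the rare part) given by
$$f_{u,S}(i,s)=(1-m)\frac{1+asu_i}{2D},\qquad f_{u,S}(i,i',s)=m\,\frac{1+sS_{ii'}}{2D^2}.$$
We claim that $R_n(\cF_1^r)\le Cn^{-1/\kappa}$. On the rare part, zero or the empirical frequencies give error at most $\min\{m,\sqrt{2m^{-p}/n}\}$, which suffices by \eqref{corner}.

On the main part, the estimate $\hat u=0$ has error at most $a$, and the empirical frequencies have error at most $\sqrt{2e^{-p}/n}$. By \eqref{corner} it remains to treat $a^{-\kappa}\le n\le e^{-\kappa}$. Split the sample into halves. On the first half let $\hat S$ be the mean of the matrices
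$$Y=\frac{D^2s}{2m}(\mathbf e_i\mathbf e_{i'}^\top+\mathbf e_{i'}\mathbf e_i^\top),$$
where $\mathbf e_i$ are the unit vectors and $Y=0$ for observations in the main part. Then $\E Y=S$, $\|Y\|\le D^2/m$ and $\|\E Y^2\|\le CD^3/m$. By \eqref{bern} and \eqref{par}, $\E\|\hat S-S\|\le CD/k$.

Let $P$ project onto the eigenvectors for the $k^2$ largest eigenvalues of $\hat S$. The Hilbert--Schmidt norm of $S$ is at most $D$, so its $(k^2+1)$-th largest eigenvalue is at most $D/k$. Weyl's inequality and \eqref{psd} give
$$\|(I-P)u\|_2^2\le2D/k+2\|\hat S-S\| .$$
On the second half let $\tilde u$ be the mean of the vectors $Ds\,\mathbf e_i/((1-m)a)$, taken as zero on the rare part. It is unbiased for $u$, with covariance at most $CD(a^2n)^{-1}I$. The estimate $P\tilde u$ therefore gives error on the main part at most
$$aD^{-1/2}\,\E\|P\tilde u-u\|_2\le Ce+Ck/\sqrt n\le Cn^{-1/\kappa},$$
by \eqref{par} and \eqref{corner}. This proves the claim.

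\smallskip\textit{Step 3. The second class.} Let $\cF_2^r$ consist of the densities
$$g_x(y)=2^{-k}(1+b\langle x,y\rangle),\qquad y\in\{\pm1\}^k,\quad\|x\|_1\le1 .$$
Then $\|g_x-g_{x'}\|_1\le b\|x-x'\|_2$. The sample mean $\bar y$ estimates $bx$ with expected errors at most $\sqrt{k/n}$ in $\ell_2$ and $C\sqrt{r/n}$ in $\ell_\infty$. Project $\bar y/b$ onto the $\ell_1$ ball in either of these norms, and use $\|z\|_2^2\le\|z\|_1\|z\|_\infty$ in the second case. This gives
$$R_n(\cF_2^r)\le Cr\min\big\{(b^2/n)^{1/4},\sqrt{k/n}\big\}\le Crn^{-1/\kappa}.$$
For $\kappa\ge4$ the last inequality is clear. For $\kappa<4$ the two terms in the minimum both equal $n^{-1/\kappa}$ at $n=k^{\kappa/p}$; use the first for smaller $n$ and the second for larger $n$.

\smallskip\textit{Step 4. The mixtures.} Let $\xi$ be a $D\times k$ sign matrix with $\|\xi\|\le2\sqrt D$. At least half of all sign matrices qualify, because for random signs $\E\|\xi^\top\xi-DI\|_{HS}^2\le k^2D\le D^2$. Let $u_l$ be half the $l$-th column of $\xi$, and put
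$$S_l=u_lu_l^\top-\frac{\xi\xi^\top}{4k},\qquad F_\xi=\frac1{2k}\sum_{l=1}^k\sum_{\sigma=\pm1}f_{\sigma u_l,S_l}\otimes g_{\sigma\mathbf e_l}.$$
The pairs $(\pm u_l,S_l)$ are admissible, so $F_\xi\in\cF_1^r\boxtimes\cF_2^r$. Since $\sum_lS_l=0$, the density $F_\xi$ equals $F_0=f_{0,0}\otimes g_0$ on the rare part. On the main part,
$$\frac{F_\xi}{F_0}(i,s,y)=1+\frac{ab}{2k}\,s\sum_l\xi_{il}y_l .$$
With $\eps=ab/\sqrt k=eb$ we get $\int(F_\xi-F_0)^2/F_0\le\eps^2$. If the $i$-th rows of $\xi$ and $\xi'$ differ in $\varrho_i$ places, Khintchine's inequality gives
$$\|F_\xi-F_{\xi'}\|_1\ge\frac{c\,ab}{kD}\sum_i\sqrt{\varrho_i}\ge c\,\eps\,\frac{\varrho(\xi,\xi')}{kD}.$$
By Lemma \ref{Lfano}, the risk is at least $c\eps$ for some $n_r\asymp Dk/\eps^2$. Now $n_r\eps^\kappa\asymp kb^p=k^{\min(1,p/2)}$, and $1/\eps$ is a fixed positive power of $k$. Hence $n_r\asymp\eps^{-\kappa'}$ with $\kappa'>\kappa$. Lemma \ref{Lglue} completes the proof.

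\subsection{Proof of Theorem \ref{T4}}
We now cancel the rare information of all blocks at once. We need subspaces that contain only well spread vectors, as in Kashin's theorem \cite{Ka}, and that also satisfy a multilinear orthogonality relation.

\smallskip\textit{Step 1. Families of characters.} Let $B=2^r$ and $G=G_0\times\cdots\times G_\nu$, where $G_j$ is a vector space over $\mathbb F_2$ of dimension $r(30\nu)^j$. Write $\theta=(\theta_0,\dots,\theta_\nu)$ for its elements. For $j\in[\nu]$ put $s_j=B|G_j|$, and let $V_j$ be the group of characters that are trivial on $G_0\times G_j$. It has index $s_j$ in the group of all characters.

Draw lists $\cA_1,\dots,\cA_\nu$, each of $B^3$ independent uniform characters. Then define $\cZ_1,\dots,\cZ_\nu$ successively, as follows.
\begin{itemize}
\item $\Gamma_j$ is the concatenation of all the $\cA_i$ and of the $\cZ_i$ with $i<j$.
\item $\cB_j$ is the set of products of an element of $V_j$ with at most $\nu$ entries of $\Gamma_j$.
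\item $\cZ_j$ is a list of $s_j^3$ independent uniform characters from the complement of $\cB_j$.
\end{itemize}
We have $|\Gamma_j|\le2\nu|G_{j-1}|^6$, so $(1+|\Gamma_j|)^{4\nu}=o(s_j)$ as $r\to\infty$. In particular, $\cB_j$ contains less than half of all characters. With probability tending to one, the following hold for all $j$:
\begin{enumerate}
\item[(a)] $|\avg_{\chi\in\cA_j}\chi(\theta)|\le1/B$ for all $\theta\ne0$;
\item[(b)] $|\avg_{\chi\in\cZ_j}\chi(\theta)-\avg_{\chi\notin\cB_j}\chi(\theta)|\le1/s_j$ for all $\theta$;
\item[(c)] no nonempty product of at most $4\nu$ distinct entries of $\Gamma_j$ lies in $V_j$.
\end{enumerate}
Indeed, (a) and (b) follow from Hoeffding's inequality, since $|G|$ is a fixed power of $B$. For (c), condition on everything drawn before the last factor of the product. The product then lies in $V_j$ with probability at most $2/s_j$, and a union bound applies. Fix lists with these properties.

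\smallskip\textit{Step 2. A recovery inequality.} For $x\in\R^G$ and $z\in G_j$ put $\hat x(\chi)=\sum_\theta x(\theta)\chi(\theta)$ and $x_z=x\mathbf 1_{\{\theta_j=z\}}$. Define
$$U_j(x)=\sum_{z\in G_j}\avg_{\chi\in\cA_j}|\hat x_z(\chi)|,\qquad Z_j(x)=\avg_{\chi\in\cZ_j}|\hat x(\chi)| .$$
Norms on $G$ refer to the counting measure. We claim that
\begin{equation}\label{rec}
U_j(x)\le CB^{-1/2}\|x\|_1+Cs_j^2Z_j(x).
\end{equation}

Let $y$ lie in the span of $\cB_j$. On each coset of $G_0\times G_j$, the entries of $\Gamma_j$ are $4\nu$-wise independent uniform signs by (c), and $y$ is a polynomial of degree at most $\nu$ in them. Bonami's inequality, summed over the cosets, gives $\|y\|_4\le Cs_j^{-1/4}\|y\|_2$. By duality and H\"older's inequality, the orthogonal projection $P$ onto this span satisfies
$$\|Px\|_2^2\le Cs_j^{-1/2}\|x\|_{4/3}^2\le Cs_j^{-1/2}\|x\|_1\|x\|_2 .$$
By Parseval's identity and (b),
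$$\|(I-P)x\|_2^2\le\avg_{\chi\notin\cB_j}\hat x(\chi)^2\le\avg_{\chi\in\cZ_j}\hat x(\chi)^2+\frac{\|x\|_1^2}{s_j}\le s_j^3Z_j(x)^2+\frac{\|x\|_1^2}{s_j}.$$
Adding the two bounds and solving for $\|x\|_2$ gives $\|x\|_2\le Cs_j^{-1/2}\|x\|_1+Cs_j^{3/2}Z_j(x)$. Finally, (a) implies
$$U_j(x)\le\sum_z\big(\|x_z\|_2^2+\|x_z\|_1^2/B\big)^{1/2}\le|G_j|^{1/2}\|x\|_2+B^{-1/2}\|x\|_1 ,$$
and \eqref{rec} follows.

\smallskip\textit{Step 3. The classes.} Let $J\ge1$ and $a\le1/6$ be parameters. To a label $(i,\theta,\sigma)\in[J]\times G\times\{\pm1\}$ attach the law of the following observation in block $j$:
\begin{itemize}
\item with probability $1-3a$, a uniform point of the main part $[J]\times G_j\times\cA_j\times\{\pm1\}$;
\item with probability $a$, the point $(i,\theta_j,\chi,\sigma\chi(\theta))$ of the main part, with $\chi$ uniform in $\cA_j$;
\item with probability $a$, the point $(i,\theta_j)$ of a second part $[J]\times G_j$;
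\item with probability $a$, the point $(i,\chi,\sigma\chi(\theta))$ of a third part $[J]\times\cZ_j\times\{\pm1\}$, with $\chi$ uniform in $\cZ_j$.
\end{itemize}
Let $\cF_j^r$ be the class of all mixtures of these laws. Its diameter is at most $6a$.

Let $f,f'$ have mixing weights $\lambda,\lambda'$, and put $x_i(\theta)=\sum_\sigma\sigma(\lambda-\lambda')(i,\theta,\sigma)$. Then $\sum_i\|x_i\|_1\le2$. On the main part, split $f-f'$ into its even and odd components in the sign coordinate. The even component has the same norm as $f-f'$ on the second part. The odd component has norm $a\sum_iU_j(x_i)$. On the third part, $f-f'$ has norm at least $a\sum_iZ_j(x_i)$. So \eqref{rec} gives
$$\|f-f'\|_1\le CaB^{-1/2}+Cs_j^2\|(f-f')\mathbf 1_{\rm rare}\|_1 ,$$
where the rare set is the union of the second and third parts.

One estimator is the member of the class that is closest to the empirical frequencies on the rare set. Two others are a fixed member and the empirical frequencies on the whole space. They show that, for some $c_0$ depending only on $\nu$,
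$$R_n(\cF_j^r)\le C\min\Big\{a,\ aB^{-1/2}+B^{c_0}\sqrt{aJ/n},\ B^{c_0}\sqrt{J/n}\Big\}.$$
For large $\kappa$ choose
$$a=B^{-(\kappa-2)/2},\qquad e=aB^{-1/2},\qquad J=\lfloor B^{-2c_0}a^{1-\kappa}\rfloor .$$
Then $B^{2c_0}aJ\le a^{2-\kappa}$ and $B^{2c_0}J\le a^{1-\kappa}=e^{2-\kappa}$. Use the first bound for $n\le a^{-\kappa}$, the second for $a^{-\kappa}\le n\le e^{-\kappa}$, and the third for $n\ge e^{-\kappa}$. By \eqref{corner}, $R_n(\cF_j^r)\le Cn^{-1/\kappa}$ for all $n$.

\smallskip\textit{Step 4. The mixtures.} Let $\xi\in\{\pm1\}^{[J]^\nu}$. Draw $\mathbf i\in[J]^\nu$ and $\theta\in G$ independently and uniformly. Then draw the signs $\sigma_j$ uniformly subject to $\prod_j\sigma_j=\xi_{\mathbf i}$. Give block $j$ the label $(i_j,\theta,\sigma_j)$, and let $F_\xi\in\boxtimes_j\cF_j^r$ be the resulting mixture.

The law with label $(i,\theta,\sigma)$ has the form $E_j(i,\theta)+\sigma O_j(i,\theta)$, where $O_j$ vanishes on the second part. Every nonempty proper subproduct of the signs has mean zero. Hence
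$$F_\xi=F_0+\E\Big[\xi_{\mathbf i}\bigotimes_jO_j(i_j,\theta)\Big],\qquad F_0=\E\bigotimes_jE_j(i_j,\theta).$$
Consider a point with some coordinate in a third part, and let $j$ be the last such coordinate. As a function of $\theta$, the factor $O_j$ is a multiple of a character in $\cZ_j$. The product of the other factors lies in the span of $\cB_j$, since the indicators $\mathbf 1_{\{\theta_l=z\}}$ with $l\ne0,j$ lie in the span of $V_j$. So the expectation over $\theta$ is zero, and $F_\xi=F_0$ at this point.

It follows that $F_\xi-F_0$ is supported on the product of the main parts. Let $u$ be the uniform density on this product, so that $F_0\ge2^{-\nu}u$. At the point with coordinates $(i_j,z_j,\chi_j,s'_j)$,
$$F_\xi-F_0=a^\nu u\,\xi_{\mathbf i}\prod_js'_j\cdot\avg_{\theta_0\in G_0}\prod_j\chi_j(\theta_0,z_1,\dots,z_\nu).$$
The last average has modulus $1$ if $\prod_j\chi_j$ is trivial on $G_0$, and is zero otherwise. By (a), the first case occurs for a proportion
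$$\frac1B\sum_{\theta\in G_0}\prod_j\avg_{\chi\in\cA_j}\chi(\theta)\ge\frac{1-B^{1-\nu}}B\ge\frac1{2B}$$
of the tuples $(\chi_j)$. Therefore
$$\|F_\xi-F_{\xi'}\|_1\ge\frac{a^\nu}B\,\frac{\varrho(\xi,\xi')}{J^\nu},\qquad\int\frac{(F_\xi-F_0)^2}{F_0}\le2^\nu a^{2\nu}.$$

\textit{Step 5. The exponent.} By Lemma \ref{Lfano}, the risk is at least $ca^\nu/B$ for some $n_r\asymp(J/a^2)^\nu$. So Lemma \ref{Lglue} applies with
$$\kappa'=\frac{(\kappa+1)(\kappa-2)-4c_0}{\kappa-2+2/\nu}.$$
Since $c_0$ does not depend on $\kappa$, we have $\kappa'-\kappa\to1-2/\nu$ as $\kappa\to\infty$. This proves Theorem \ref{T4}.

\section{Final remarks}

\subsection{What is not determined}
The results concern exponents in $L^1$ for a fixed number of blocks. The constants in the risk bounds depend on that number and on the classes. The factor $24$ has not been optimized. We do not know the exact value of $\Psi(\kappa)$ for any $\kappa>2$, nor the largest possible loss for a given $\nu\ge2$.

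\subsection{Adaptivity and computation}
The estimators use the classes $\cF_j$, but no information on the mixing law. We make no claim about their computational cost. The classes in Section \ref{Sec5} are built for the purpose, and it would be interesting to find a loss in a model that arises in applications.

\end{document}
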